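# A ONE-SIDED PROOF OF TARGET APPROXIMATION UNDER AN UNCERTAIN FORGET SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the samples to be unlearned are known only through likelihoods, a forget target can be formed by averaging the predictions of the samples that are likely to remain. The main theorem of Anonymous (2026) bounds the error of this target by $\sqrt2\,\epsilon+2\sqrt2\,\beta$, where $\epsilon$ measures the error in the likelihoods and $\beta$ the fluctuation of the retained weight. It also shows that the rate in $\beta$ is optimal. We give a simpler proof of the whole theorem. Because the targets are probability vectors, a one-sided estimate suffices, and the inequality $S(2-S)\le1$ provides one with no remainder to control. The argument improves the bound to $\sqrt2\,(\epsilon+\beta)$, in which neither coefficient can be lowered. Optimality of the rate follows from an example with two references. We also shorten the proof of the companion theorem on entropy-preserving redistribution.

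## 1 INTRODUCTION

A detector of poisoned or mislabeled data usually returns a score for each sample, so an unlearning method may have to act without knowing which samples should be removed. Anonymous (2026) proposed Uncertainty-Aware Distributional Unlearning (UADU) for this situation. UADU gives each sample a forget target by averaging the predictions of other samples, called references, with weights proportional to similarity and retention likelihood. Its main guarantee, Theorem 4.3 of that paper, compares this target with the expected average over the references that are actually retained.

The difficulty is that the latter average has a random denominator. The denominator can vanish, and its terms can be dependent. The original proof centers the random average, bounds a weighted second moment of the resulting vector, splits the bias into two terms, and estimates each in norm. Two observations make these steps unnecessary:

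(i) *One side is enough.* If a probability vector gives no set of classes much more mass than another does, then the two vectors are close.

(ii) *On that side, the denominator can be removed.* Scale the denominator $S$ to have mean one. Let $Z\ge0$ be the mass that the random average gives to a set of classes, and let $X=SZ$ be its numerator. Since $S(2-S)\le1$,

$$\mathbb E[Z]\ \ge\ \mathbb E[X(2-S)]\ =\ \mathbb E[X]-\operatorname{Cov}(X,S).$$

Both $X$ and $S$ are linear in the retention indicators, so the hypothesis of the theorem bounds their covariance directly.

The paper makes three contributions:

- We prove the upper bound by this scalar argument. It halves the coefficient of $\beta$ and gives a bound in total variation.
- We prove optimality of the rate with two references, in place of a growing family of references.
- We prove the local minimum-distortion theorem of UADU without differentiating its normalized power formula.

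All proofs are self-contained and use no result of the UADU paper.

## 2 RELATED WORKS

### 2.1 Unlearning under an Uncertain Forget Set

Machine unlearning goes back to Cao & Yang (2015). The setting, the assumptions and the original forms of both theorems below are due to Anonymous (2026), whose proofs are the only earlier ones we know. We keep two ingredients of their proof of the main theorem: the one-line calculation for likelihood mismatch, and the two-point method of Le Cam (1973), applied to retention laws with equal marginals. We replace the treatment of the random denominator and reduce the lower-bound example.

### 2.2 Bias of Randomly Normalized Averages

Hartley & Ross (1954) expressed the bias of a ratio through the covariance of the ratio itself with its denominator. Koop (1972) obtained exact expressions for moments of ratios from finite expansions of the reciprocal. The inequality used here, $1/s\ge2-s$ for $s>0$, is the classical tangent bound for the reciprocal. For importance sampling with independent draws, Agapiou et al. (2017, Theorem 2.1) bound the bias through the second moment of the weights.

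Two recent convexity arguments are closest in spirit to ours. Verdun et al. (2025, Lemma 1) bound the probabilities of a resampled distribution from below by Jensen's inequality, using independent, identically distributed draws. Prada-Corral et al. (2026, Theorem 5.1) do not need such draws, and bound a $\chi^2$ divergence by the relative variance of the normalizer. The standard conversion of that bound to total variation gives order $\sqrt\beta$, whereas order $\beta$ is required here.

### 2.3 Entropy-Constrained Predictions

Mattei & Loureiro (2026) describe temperature scaling as an information projection onto a level set of the entropy. Our proof of the companion theorem uses the familiar orthogonality between an exponential family and its moment constraints (Csiszár, 1975). The same orthogonality underlies the proof of Anonymous (2026), so the saving for that theorem is in computation only.

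## 3 PROBLEM FORMULATION

We use the definitions of Anonymous (2026, Section 4.1 and Appendix A.1). Fix a sample $i$ and drop it from the notation. The index $j$ runs over the finitely many other samples. Reference $j$ has a similarity $s_j\ge0$, a retention likelihood $r_j=1-p_j\in[0,1]$, and a prediction $\mathbf q_j$, which is a probability vector over the classes. Write $\mathbf q_{\mathrm{own}}$ for the original prediction on sample $i$. All of these quantities are deterministic. The forget target is

$$\mathbf q^{\mathrm f}=\frac1R\sum_j s_jr_j\,\mathbf q_j,\qquad R=\sum_j s_jr_j>0. \tag{1}$$

Let $M_j\in\{0,1\}$ be the indicator that reference $j$ is retained. The *retention law* is the joint law of $\mathbf M=(M_j)_j$, given the evidence and given that $i$ is forgotten. Expectations refer to this law, and $\pi_j=\mathbb E[M_j]$. The ideal target is

$$\bar{\mathbf q}^{\mathrm f}=\mathbb E[\mathbf Q],\qquad \mathbf Q=\frac{\sum_j s_jM_j\,\mathbf q_j}{\sum_j s_jM_j}, \tag{2}$$

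where $\mathbf Q=\mathbf q_{\mathrm{own}}$ if the denominator is zero. The likelihoods are *exact* if $r_j=\pi_j$ for all $j$.

For a set $A$ of classes, put $\mathbf q(A)=\sum_{c\in A}q_c$. Total variation distance is $\mathrm{TV}(\mathbf q,\mathbf q')=\frac12\|\mathbf q-\mathbf q'\|_1$.

## 4 METHODS

Section 4.1 states the main theorem and explains how its proof differs from the original. Section 4.2 treats the companion theorem. Assumptions and theorems carry the same numbers as their counterparts in Anonymous (2026).

### 4.1 One-Sided Target Approximation

The hypotheses are those of the original theorem.

**Assumption 4.1** (Positive reference weight)**.** $W:=\sum_j s_j\pi_j>0$.

**Assumption 4.2** (Bounded aggregation variance)**.** For some finite $\kappa\ge1$, we have $\operatorname{Cov}(\mathbf M)\preceq\kappa\operatorname{diag}(\pi_j(1-\pi_j))$. That is, for all real coefficients $x_j$,

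$$\operatorname{Var}\Big(\sum_j x_jM_j\Big)\le\kappa\sum_j x_j^2\,\pi_j(1-\pi_j). \tag{3}$$

The two error parameters are

$$\epsilon=\frac1R\sum_j s_j|r_j-\pi_j|,\qquad \beta=\frac{\kappa}{W^2}\sum_j s_j^2\,\pi_j(1-\pi_j). \tag{4}$$

As in the original optimality claim, an *estimator* is any rule, possibly randomized, whose inputs are the similarities, the predictions, the marginals $\pi_j$ and the constant $\kappa$.

**Theorem 4.3** (Target approximation with sharp constants)**.** *Under Assumptions 4.1 and 4.2,*

$$\big\|\mathbf q^{\mathrm f}-\bar{\mathbf q}^{\mathrm f}\big\|_2\ \le\ \sqrt2\;\mathrm{TV}\big(\mathbf q^{\mathrm f},\bar{\mathbf q}^{\mathrm f}\big)\ \le\ \sqrt2\,(\epsilon+\beta). \tag{5}$$

*With exact likelihoods, no estimator has error uniformly $o(\beta)$. More precisely, take any probability vectors $\mathbf u\ne\mathbf v$ and any $b\in(0,1]$. There are two instances with predictions in $\{\mathbf u,\mathbf v\}$, identical estimator inputs, exact likelihoods, $\kappa=2$ and $\beta=b$, such that every estimator $\widehat{\mathbf q}$ satisfies*

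$$\mathbb E\big\|\widehat{\mathbf q}-\bar{\mathbf q}^{\mathrm f}\big\|_2\ \ge\ \frac{\beta}{4}\,\|\mathbf u-\mathbf v\|_2 \tag{6}$$

*on at least one of them. The expectation in (6) is over the estimator's randomness.*

Equation (5) implies the original bound $\sqrt2\,\epsilon+2\sqrt2\,\beta$. With the original choice $\|\mathbf u-\mathbf v\|_2=1/\sqrt2$, Equation (6) gives the original lower bound $\beta/(4\sqrt2)$. Appendix A.1 contains the proof.

The simplification comes from leaving the ratio uncentered. Write $S=\sum_j s_jM_j/W$. The original proof works with $\mathbf Q-\mathbb E[S\mathbf Q]$ and meets the remainder $(1-S)^2(\mathbf Q-\mathbb E[S\mathbf Q])$. This vector has no sign, so it needs its own estimate, which costs an extra $\sqrt2\,\beta$. Without centering, the remainder on a set of classes is $(1-S)^2\,\mathbf Q(A)$. It is nonnegative and can be discarded.

### 4.2 Entropy-Preserving Redistribution

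The second stage of UADU prescribes the probability $t$ of the training label $y$ and spreads the remaining mass by a power rule:

$$q_y(t,\alpha)=t,\qquad q_c(t,\alpha)=(1-t)\frac{\nu_c^{\alpha}}{\sum_{k\ne y}\nu_k^{\alpha}}\quad(c\ne y). \tag{7}$$

Here $\nu$ is a fixed teacher's conditional distribution on the classes other than $y$. As in Anonymous (2026, Appendix A.2), $\nu$ is positive and nonuniform, and we work at a point $\mathbf q=\mathbf q(t_0,\alpha_0)$ with $0<t_0<1$ and $\alpha_0>0$. Let $H$ denote Shannon entropy.

An *entropy-preserving adjustment* with label change $\eta$ is a vector $\mathbf w$ satisfying

$$\sum_c w_c=0,\qquad w_y=\eta,\qquad \sum_c w_c\log q_c=0. \tag{8}$$

Such a vector preserves total mass, and preserves entropy to first order. Its distortion is $J(\mathbf w)=\frac12\sum_c w_c^2/q_c$, the second-order term of $\mathrm{KL}(\mathbf q+\mathbf w\,\|\,\mathbf q)$.

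**Theorem 4.4** (Minimum local distortion; Anonymous, 2026)**.** *Near $t_0$ there is a unique smooth function $\alpha(t)$ with $\alpha(t_0)=\alpha_0$ and $H(\mathbf q(t,\alpha(t)))=H(\mathbf q)$. Let $\dot{\mathbf q}$ be the derivative of $\mathbf q(t,\alpha(t))$ at $t_0$. For every $\eta$, the vector $\eta\dot{\mathbf q}$ is the unique minimizer of $J$ subject to (8).*

The proof, in Appendix A.2, uses the fact that the three constraint vectors in (8) span a space containing the logarithm of every distribution in (7). This gives both the existence of the curve and its optimality.

## 5 CONCLUSION

The target-approximation bound of UADU follows from a tangent inequality, one covariance estimate and the original mismatch calculation. The argument keeps the original assumptions, allows dependent retention and a vanishing denominator, and yields the best coefficients for the target (1). Two references suffice to show that no estimator based on the same information has a better rate.

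## A PROOFS

### A.1 Proof of Theorem 4.3

*Proof.* Let $A=\{c:q^{\mathrm f}_c>\bar q^{\mathrm f}_c\}$ and $\tau=\mathbf q^{\mathrm f}(A)-\bar{\mathbf q}^{\mathrm f}(A)$. The positive entries of $\mathbf q^{\mathrm f}-\bar{\mathbf q}^{\mathrm f}$ sum to $\tau$ and the negative entries sum to $-\tau$. Hence the total variation distance is $\tau$, and the squared Euclidean distance is at most $2\tau^2$.

**Step 1: Upper bound.** Put $a_j=\mathbf q_j(A)\in[0,1]$ and

$$S=\frac1W\sum_j s_jM_j,\qquad X=\frac1W\sum_j s_ja_jM_j,\qquad \mu=\mathbb E[X]\in[0,1].$$

Then $\mathbb E[S]=1$, and $X=S\,\mathbf Q(A)$ even when $S=0$. By (3), both $X$ and $S$ have variance at most $\beta$, so $\operatorname{Cov}(X,S)\le\beta$ by Cauchy–Schwarz. Multiply $1\ge S(2-S)$ by $\mathbf Q(A)\ge0$ and take expectations:

$$\bar{\mathbf q}^{\mathrm f}(A)\ \ge\ \mathbb E[X(2-S)]\ =\ \mu-\operatorname{Cov}(X,S)\ \ge\ \mu-\beta.$$

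Since $\sum_j s_j\pi_j(a_j-\mu)=0$ and $|a_j-\mu|\le1$, we also have

$$\mathbf q^{\mathrm f}(A)\ =\ \mu+\frac1R\sum_j s_j(r_j-\pi_j)(a_j-\mu)\ \le\ \mu+\epsilon.$$

Thus $\tau\le\epsilon+\beta$, which proves (5).

**Step 2: Optimality of the rate.** Let $\delta=b/(1+b)\le\frac12$ and $\mathbf q_{\mathrm{own}}=\mathbf u$. Take two references, each with similarity $1$, prediction $\mathbf v$, and $r_j=\pi_j=1-\delta$. Any joint law satisfies (3) with $\kappa=2$, because $\operatorname{Var}(Y+Y')\le2\operatorname{Var}(Y)+2\operatorname{Var}(Y')$. Then $\beta=\delta/(1-\delta)=b$.

If the two removal events are disjoint, a reference always survives and $\bar{\mathbf q}^{\mathrm f}=\mathbf v$. If they coincide, then $\bar{\mathbf q}^{\mathrm f}=\mathbf v+\delta(\mathbf u-\mathbf v)$. An estimator has the same output law in both cases. By the triangle inequality, its expected error in one of them is at least $\frac\delta2\|\mathbf u-\mathbf v\|_2$. Since $\delta\ge\beta/2$, this proves (6). □

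### A.2 Proof of Theorem 4.4

*Proof.* Logarithms, exponentials and quotients of vectors are taken entrywise. Let $\mathbf e_y$ be the coordinate vector of the label, and set $L=\operatorname{span}\{\mathbf 1,\mathbf e_y,\log\mathbf q\}$. This space has dimension three because $\mathbf q$ is nonconstant off $y$. Since $\alpha_0\ne0$, the positive probability vectors with logarithm in $L$ are exactly those in (7), with $t\in(0,1)$ and $\alpha\in\mathbb R$. The exponent is a linear function of the logarithm $\ell$, namely $\alpha=(\ell_c-\ell_k)/\log(\nu_c/\nu_k)$ for any $c,k\ne y$ with $\nu_c\ne\nu_k$.

**Step 1: The curve.** Define $\Phi:L\to\mathbb R^3$ by

$$\Phi(\ell)=\Big(\sum_c e^{\ell_c},\ \ e^{\ell_y},\ \ \sum_c(\ell_c-1)e^{\ell_c}\Big).$$

With $\langle f,g\rangle=\sum_c q_cf_cg_c$, its derivative at $\log\mathbf q$ is

$$g\longmapsto\big(\langle g,\mathbf 1\rangle,\ \langle g,\mathbf e_y\rangle,\ \langle g,\log\mathbf q\rangle\big).$$

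An element of the kernel lies in $L$ and is orthogonal to $L$, so it is zero. By the inverse function theorem, the equation $\Phi(\ell(t))=(1,t,-H(\mathbf q)-1)$ has a unique smooth local solution with $\ell(t_0)=\log\mathbf q$. The required curve is $e^{\ell(t)}$.

**Step 2: Minimality.** The curve has constant mass and entropy and has label probability $t$, so $\eta\dot{\mathbf q}$ satisfies (8). If $\mathbf w$ also satisfies (8), then $\mathbf w-\eta\dot{\mathbf q}$ has zero Euclidean inner product with every element of $L$. One such element is $\dot{\mathbf q}/\mathbf q=\ell'(t_0)$. Expanding the square therefore gives

$$J(\mathbf w)=J(\eta\dot{\mathbf q})+J(\mathbf w-\eta\dot{\mathbf q}),$$

and the last term is positive unless $\mathbf w=\eta\dot{\mathbf q}$. □

## B ADDITIONAL EXAMPLES

These examples are not needed for the proofs above. All similarities equal $1$.

### B.1 Sharpness of the Coefficients

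Let $\mathbf u$ and $\mathbf v$ be point masses on different classes, and take $\kappa=1$.

For the coefficient of $\epsilon$, use two references with predictions $\mathbf u,\mathbf v$, likelihoods $r=(1,1)$ and marginals $\pi=(1,0)$. Then $\beta=0$ and $\epsilon=\frac12$. The Euclidean error is $\frac12\|\mathbf u-\mathbf v\|_2=\sqrt2\,\epsilon$.

For the coefficient of $\beta$, use $\mathbf q_{\mathrm{own}}=\mathbf u$ and one reference with prediction $\mathbf v$ and $r=\pi=1-\delta$. Then $\epsilon=0$ and $\beta=\delta/(1-\delta)$. The error is $\sqrt2\,\delta=\sqrt2\,(1-\delta)\beta$, and $\delta>0$ can be arbitrarily small.

Hence neither coefficient on the right of (5) can be reduced.

### B.2 Optimality with a Positive Denominator

The lower bound does not depend on the convention for a zero denominator. In Step 2 of Appendix A.1, add a third reference with prediction $\mathbf u$ that is always retained. Condition (3) still holds with $\kappa=2$.

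The expected weight on $\mathbf u$ is $\frac{1-2\delta}{3}+\delta$ for disjoint removals and $\frac{1-\delta}{3}+\delta$ for coinciding removals. The two targets are therefore $\frac\delta3\|\mathbf u-\mathbf v\|_2$ apart. Moreover,

$$\beta=\frac{4\delta(1-\delta)}{(3-2\delta)^2}\le\frac\delta2,$$

because $(3-2\delta)^2-8(1-\delta)=(1-2\delta)^2\ge0$. Every estimator thus has expected error at least $\frac\beta3\|\mathbf u-\mathbf v\|_2$ under one of the two laws, and $\beta\to0$ as $\delta\to0$.
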